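# An Exact Threshold for Pessiland under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirahara and Nanashima characterized Pessiland through agnostic learning of minimum programs. In their characterization, approximation within a factor $\ell^{1-o(1)}$ captures the average-case hardness of NP, and approximation within $O(\ell)$ captures one-way functions. Here $\ell$, the advice complexity of the example distribution, must be large. We ask what happens at advice complexity one, where examples are uniformly distributed and the learner may read the entire truth table.

The transition still takes place, and for the squared loss we locate it exactly. Allow a factor $\sigma$ in the program length and a factor $\alpha$ in the loss, both given as input, subject to $(\sigma-1)(\alpha-1)\ge\kappa$.

- For every constant $\kappa<1$, the problem is hard on average if and only if NP is.
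- For every constant $\kappa>1$, it is hard on average if and only if infinitely-often one-way functions exist.

The boundary is therefore the curve $1/\sigma+1/\alpha=1$. For the zero-one loss with error $\varepsilon$, we place the transition between the factors $(1-2\varepsilon)^{-1}$ and $(1-2\varepsilon)^{-2}$.

The hardness proof applies random linear network coding to the recent NP-hardness of Uniform Sparsest Cut. The algorithm learns from examples whose labels it has almost entirely randomized.

## 1 Introduction

Impagliazzo [Imp95] gave the name *Pessiland* to the possibility that NP is hard on average although one-way functions do not exist. Hirahara and Nanashima [HN26] located this possibility inside one approximation problem, GapLearn, which asks for the length of the shortest program that predicts the labels of most examples. Their results are governed by the *advice complexity* $\ell$, the number of bits of help needed to generate one example. On average, a factor $\ell^{1-o(1)}$ is as hard as NP, whereas a factor $O(\ell)$ is as hard as inverting one-way functions.

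Both statements concern large $\ell$. Yet the first illustration of advice complexity in [HN26] lies at the other end: a pair $(x,f(x))$ with uniform $x$ needs a single bit of advice. This is the classical setting of learning under the uniform distribution. Their hardness proof says nothing about it, because it works by placing $\ell$ encrypted secret shares inside each example. This leads to our question.

> *Does the passage from NP to one-way functions occur at advice complexity one? If so, where?*

We show that it does, with the loss of the best program taking over the role of the advice.

**Main Theorem (informal).** *Consider agnostic learning of programs under the uniform distribution with the squared loss. Allow a factor $\sigma$ in length and a factor $\alpha$ in loss, where $(\sigma-1)(\alpha-1)\ge\kappa$.*

- *If $\kappa<1$: the problem is hard on average $\iff$ NP is hard on average.*
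- *If $\kappa>1$: the problem is hard on average $\iff$ one-way functions exist.*

**Corollary (informal).** *Pessiland exists if and only if this problem changes from hard to easy at $\kappa=1$.*

To our knowledge, every earlier characterization leaves an interval between its two regimes. Liu and Pass [LP22] and Lu and Santhanam [LS24] compare sublinear with polynomial time bounds for conditional Kolmogorov complexity, and [HN26] leaves a factor $\ell^{o(1)}$. Here the regimes meet at a point. Moreover, the object to be compressed is an ordinary string, with no conditioning string, no missing entries, and no promise about how it was sampled.

### 1.1 Learning under the Uniform Distribution

Identify a Boolean function with its truth table $y\in\{\pm1\}^N$, and a real-valued hypothesis with a rational vector $h\in[-1,1]^N$. Let $\mathrm K^t(y;d)$ be the length of a shortest program that prints, within $t$ steps, some $h$ with $\|y-h\|^2\le d$. Let $\mathrm K(y;d)$ be the same quantity without a time bound. This is the rate–distortion function of an individual string in the sense of Vereshchagin and Vitányi [VV10]. Our learning problem is thus also a problem of lossy compression.

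**Definition 1.1 (GapRD).** An instance consists of $y\in\{\pm1\}^N$, a time bound $1^t$, and integers $1\le s<s'\le N$ and $1\le d<d'\le N$. The two cases are:

**(Yes Cases)** $\mathrm K^t(y;d)\le s$.

**(No Cases)** $\mathrm K(y;d')>s'$.

Write $\sigma=s'/s$ and $\alpha=d'/d$. To exclude gaps as small as the second-order terms, we always require

$$(1-1/\sigma)(1-1/\alpha)\ge(\log N)/\sqrt{s'}.\tag{1}$$

For a constant $\kappa>0$, $\mathrm{Gap}_\kappa\mathrm{RD}$ is the restriction to instances with $(\sigma-1)(\alpha-1)\ge\kappa$.

**Theorem 1.2.** *Let $\kappa>0$ be a constant.*

1. *If $\kappa<1$, then $\mathrm{Gap}_\kappa\mathrm{RD}$ is NP-hard under randomized disjunctive reductions. It is hard on average if and only if NP is hard on average.*
2. *If $\kappa>1$, then $\mathrm{Gap}_\kappa\mathrm{RD}$ is hard on average if and only if an infinitely-often one-way function exists.*

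**Corollary 1.3.** *Fix any $\delta\in(0,1)$. Pessiland exists if and only if $\mathrm{Gap}_{1-\delta}\mathrm{RD}$ is hard on average and $\mathrm{Gap}_{1+\delta}\mathrm{RD}$ is easy on average.*

Item 1 uses, as a black box, the NP-hardness of approximating Uniform Sparsest Cut within every constant. That theorem is from a recent preprint of OpenAI [OAI26], on which Bonnet [Bon26] has also built to prove the hardness of treewidth.

The closest result to Item 2 concerns lossless compression. Ilango, Ren, and Santhanam [IRS22] proved that approximating Kolmogorov complexity is hard on some samplable distribution exactly when one-way functions exist. On the hardness side, Hirahara [Hir22] proved NP-hardness for learning programs and for partial strings. Theorem 1.2 determines where, as loss is introduced, the first kind of result gives way to the second.

### 1.2 Constant Factors and the Zero-One Loss

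In the hard instances of Theorem 1.2, the point $(\sigma,\alpha)$ depends on the size of a sparse cut. The theorem of [OAI26] does not specify that size, so $\sigma$ may tend to $1$ while $\alpha$ grows. To reach every *fixed* point on the hard side of the curve, we need the cut to contain a constant fraction of the vertices.

For a graph on $n$ vertices, let $\mu(R)=|R|/n$, and let $\mathrm{cap}(R)$ be the total capacity of the edges leaving $R$.

**Hypothesis 1.4.** *For every $C>1$ there is $\beta>0$ such that, for every $\zeta>0$, it is NP-hard to distinguish the following graphs with nonnegative rational capacities.*

- *Yes: some $S$ has $\beta\le\mu(S)\le1/2$ and $\mathrm{cap}(S)\le\mu(S)$.*
- *No: every $R$ has $\mathrm{cap}(R)\ge C\mu(R)(1-\mu(R))-\zeta$.*

If "$\beta\le\mu(S)$" is weakened to "$S\neq\emptyset$", this follows from [OAI26]. As stated, it follows from the Small-Set Expansion Hypothesis by [RST12] (see Section 4.3). We use it only where we say so.

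**Theorem 1.5.** *Fix constants $\sigma_0,\alpha_0>1$, and restrict GapRD to instances with $\sigma\ge\sigma_0$ and $\alpha\ge\alpha_0$.*

1. *If $1/\sigma_0+1/\alpha_0>1$, the problem is NP-hard under Hypothesis 1.4.*
2. *If $1/\sigma_0+1/\alpha_0<1$, it is hard on average if and only if an infinitely-often one-way function exists.*

Our results also apply to the zero-one loss used in [HN26]. The next problem is their GapLearn for uniform examples, with the truth table as input.

**Definition 1.6 (GapULearn).** An instance of $\mathrm{Gap}^\gamma_\sigma\mathrm{ULearn}$ is $(y,1^t,s,\varepsilon)$ with $\varepsilon\sqrt s\ge\log N$ and $\sigma s\le N$. Put $\rho=1-2\varepsilon$.

**(Yes Cases)** Some program of length at most $s$ prints, within $t$ steps, a string $g\in\{\pm1\}^N$ with $\langle y,g\rangle\ge\rho N$.

**(No Cases)** No program of length at most $\sigma s$ prints a string $g\in\{\pm1\}^N$ with $\langle y,g\rangle\ge\gamma N$.

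**Theorem 1.7.** *In the following table, $\mathrm{Gap}^\gamma_\sigma\mathrm{ULearn}$ is NP-hard in the middle column, for every constant $\gamma>0$. In the right column, for every sufficiently small constant $\gamma>0$, it is hard on average if and only if an infinitely-often one-way function exists.*

| Error | NP-hard | Characterizes one-way functions |
|---|---|---|
| $\varepsilon\le1/4$, given as input | $\sigma=\rho^{-\xi}$, constant $\xi\in(0,1)$ | $\sigma=\rho^{-\xi}$, constant $\xi>2$ |
| constant $\varepsilon\in(0,1/2)$ | constant $\sigma<1/\sin^2(\pi\rho/2)$, under Hypothesis 1.4 | constant $\sigma>\rho^{-2}$ |

The two bounds in the last row differ by a factor of at most $\pi^2/4$.

### 1.3 Perspective: What Does a Small Gap Mean?

Hirahara and Nanashima offer the narrowness of their gap as intuition against Pessiland, while cautioning that barriers remain. Theorem 1.2 shows that such a gap can shrink to a point without the question being settled. Ruling out Pessiland is equivalent to extending Item 2 to any single constant $\kappa<1$.

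The critical point has a geometric meaning. We have $(\sigma-1)(\alpha-1)>1$ exactly when $(s,d)$ lies below the chord from $(0,d')$ to $(s',0)$. Below the chord, a short program reveals itself through an entropy deficit, which an inverter can measure. Slightly above the chord, deciding whether it exists is NP-hard.

## 2 Technical Overview

### 2.1 NP-Hardness from Sparse Cuts

We generate $y$ from $W$ random bits. In the Yes case, about $(1-x)W$ bits should determine a $1-x$ fraction of $y$. In the No case, nothing useful should be predictable from noticeably fewer than $W$ bits. This gives $\sigma\approx1/(1-x)$ and $\alpha\approx1/x$, a point on the critical curve.

The reductions of [Hir22, HN26] give each variable of a constraint system an independent key. If the system has many disconnected parts, a program can store the keys of a few parts and predict perfectly there. Our No case must exclude this, so the keys have to be mixed globally.

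We mix them with a random linear network code [ACLY00, KM03, HMK+06]. Each vertex of a graph receives fresh random symbols and sends linear combinations of what it sees along its edges. To describe everything seen in a set $T$, it suffices to give the fresh symbols of $T$ and the symbols crossing into $T$. A sparse cut therefore gives an almost proportional description. If no cut is sparse, max-flow min-cut shows that even a small constant fraction of the vertices determines everything. The string $y$ lists the views of all vertices, each encoded by a list-decodable code.

### 2.2 An Algorithm from Very Noisy Examples

The algorithm in [HN26] follows Solomonoff's inductive inference [Sol64, IL90, HN23]. It trains a Bayesian predictor and describes that predictor by its training set, at a cost of $\ell$ bits per example. This loses a constant factor, even for $\ell=1$.

We first replace each label by a bit with only a tiny bias toward it. Two things then change.

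First, the information in one example becomes proportional to the current squared loss of the Bayesian predictor. This is a discrete form of the relation between information and mean-square error [Dun70, GSV05].

Second, we pay only for this information, and not for the length of the training set. For this we use Shannon's random covering argument [Sha59], and make the codebook free by taking the lexicographically first good one, as [HN26] does for its seeds.

In suitable units of time $T$, a Yes instance reveals at most $s+Td$ bits. A No instance reveals at least $d'$ bits per unit of time until it has revealed $s'$ bits. At $T=s'/d'$ the two cases separate precisely when $s/s'+d/d'<1$.

**Organization.** Section 3 states the results we import. Section 4 proves hardness, Section 5 gives the algorithm, and Section 6 treats the zero-one loss. Section 7 lists open problems.

## 3 Preliminaries

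Logarithms are base 2. Programs run on a fixed efficient universal machine, and a tuple can be encoded with logarithmic overhead.

A promise problem is *easy on average* if the following holds for every polynomial-time samplable $\{\mathcal D_n\}$ and every polynomial $p$. There is a randomized polynomial-time algorithm, given $1^n$, such that for all large $n$ the probability that $I\sim\mathcal D_n$ satisfies the promise and is answered incorrectly is at most $1/p(n)$. Otherwise the problem is *hard on average*. For GapRD and GapULearn we index distributions so that $N\ge n$.

NP is easy on average if all its languages are. This is the usual statement $\mathsf{DistNP}\subseteq\mathsf{HeurBPP}$ [BT06]. As in [HN26], Pessiland means that this fails and no infinitely-often one-way function exists.

A *randomized disjunctive reduction* outputs a list of instances. Except with negligible probability, a satisfiable formula gives a list containing a Yes instance, and an unsatisfiable formula gives only No instances. All our NP-hardness conclusions refer to such reductions.

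**Theorem 3.1** ([OAI26, Theorem 1.1]). *For every constant $C>1$, given a graph on $[n]$ with nonnegative rational capacities and a rational $a>0$, it is NP-hard to distinguish $\Phi\le a$ from $\Phi>Ca$, where*

$$\Phi=\min_{\emptyset\ne S\subsetneq[n]}\frac{\mathrm{cap}(S)}{|S|(n-|S|)}.$$

**Theorem 3.2** ([IL89, IL90]; see [IRS22, HILNO23]). *Suppose that no infinitely-often one-way function exists. For every samplable $\{\mathcal E_n\}$ and polynomial $q$, there is a randomized polynomial-time algorithm $\mathsf{Est}$ such that, for all large $n$,*

$$\Pr_{z\sim\mathcal E_n,\ \mathsf{Est}}\big[\mathcal E_n(z)/2\le\mathsf{Est}(1^n,z)\le2\mathcal E_n(z)\big]\ge1-1/q(n).$$

**Theorem 3.3** ([HILL99]). *If an infinitely-often one-way function exists, then there is a pseudorandom generator from $n$ to $n^2$ bits that is secure for infinitely many $n$.*

## 4 NP-Hardness of GapRD

Consider a graph on $[n]$ with integer capacities $c_{uv}\le n^2$, and define

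$$f(R)=n|R|+\mathrm{cap}(R).$$

Let $\eta\le1/8$ be a constant power of $1/2$, and let $1/n\le x<1$. We call the graph

- *$(x,\eta)$-separable* if some $T$ has $|T|\ge(1-x)n$ and $f(T)\le(1-x+\eta x)n^2$;
- *$(x,\eta)$-mixing* if every $R$ with $|R|\ge\eta n$ has $f(R)\ge(1-\eta x)n^2$.

The bound $c_{uv}\le n^2$ costs nothing, since truncating larger capacities to $n^2$ preserves both properties.

### 4.1 The Network Code

Replace each edge $uv$ by $c_{uv}$ arcs in each direction. Add a source with $n$ parallel *source arcs* to each vertex. Exactly $f(R)$ arcs then enter a set $R\subseteq[n]$ from outside it.

Let $r$ be a sufficiently large upper bound on the number of arcs, and let $\mathbb F=\mathbb F_{2^{4r}}$. Each arc $e$ carries a symbol $z_e\in\mathbb F$. For each arc $e$ leaving a vertex $v\in[n]$, impose the equation

$$z_e=\sum_{e'\text{ entering }v}a_{e,e'}\,z_{e'},\tag{2}$$

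where the coefficients are independent and uniform in $\mathbb F$. The *view* of $v$ is the list of symbols on the arcs entering $v$.

The following is the standard rank property of random network codes [KM03, HMK+06, CLL13]. We prove the form we need.

**Lemma 4.1.** *With probability at least $1-2^{-r-1}$, the following hold for every $T\subseteq[n]$.*

1. *Given the symbols on the $f(T)$ arcs entering $T$ from outside, the equations for the arcs inside $T$ have a unique solution. In particular, each assignment $w\in\mathbb F^{n^2}$ to the source arcs extends uniquely to a solution of (2).*
2. *The linear map from $w$ to the views of the vertices of $T$ has rank at least $\min_{R\supseteq T}f(R)$.*

*Proof.* For Item 1, the equations for arcs inside $T$ form a square system. Its determinant is a polynomial of degree at most $r$ in the coefficients. It equals $1$ when all coefficients vanish, so it is a nonzero polynomial.

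For Item 2, let $F=\min_{R\supseteq T}f(R)$. By Menger's theorem, there are $F$ arc-disjoint paths from the source to $T$. Consider the homogeneous system consisting of (2) and the equations $z_e=0$ for all arcs entering vertices of $T$.

Specialize $a_{e,e'}$ to $1$ if $e$ follows $e'$ on one of the paths, and to $0$ otherwise. A solution is then constant along each path, and hence zero on it. It is also zero on every non-source arc outside the paths. So the solution space has dimension at most $n^2-F$. Some minor witnessing this bound is therefore a nonzero polynomial of degree at most $r$.

By the Schwartz–Zippel lemma, all these polynomials, at most $2^{n+1}$ in number, take nonzero values except with probability $2^{n+1}r/2^{4r}\le2^{-r-1}$. In that event Item 1 holds, and the map in Item 2 has a kernel of dimension at most $n^2-F$. ∎

### 4.2 From Graphs to Strings

**Lemma 4.2.** *A randomized $\mathrm{poly}(r)$-time algorithm maps the graph to a string $y\in\{\pm1\}^N$, a time bound $t$, and an integer $W$ with $r^6\le W\le N$. The string consists of $n$ blocks of equal length, each summing to zero. For each $x\in[1/n,1)$, the following hold with probability at least $1-2^{-r}$.*

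- *(Completeness) If the graph is $(x,\eta)$-separable, some program of length at most $(1-x+2\eta x)W$ prints in time $t$ a vector that equals $y$ on at least $(1-x)n$ blocks and is zero on the others.*
- *(Soundness) If the graph is $(x,\eta)$-mixing, then $\mathrm K(y;(1-2\eta)N)>(1-2\eta x)W$.*

*Proof.* Choose the coefficients, and assume that the conclusion of Lemma 4.1 holds. Let $\lambda$ be the least power of two with $\lambda\ge r^5$. Run the same network code on $\lambda$ independent uniform source assignments. Together these form a *key* of $W=4r\lambda n^2$ bits. Let $X_v$ be the concatenation of the $\lambda$ views of $v$, padded to $L=4r^2\lambda$ bits.

We use a polynomial-time code $\mathrm{Enc}:\{0,1\}^L\to\{\pm1\}^B$ whose codewords sum to zero and have pairwise inner products at most $\eta B/2$. To obtain one, let $q$ be the least power of two with $q\ge2L/\eta$. Regard the message as a polynomial of degree less than $L$ over $\mathbb F_q$, Hadamard-encode its $q$ values, and append the negation of the result. Then $B=2q^2$, and distinct codewords have inner product at most $(L/q)B$. Set

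$$y=\mathrm{Enc}(X_1)\cdots\mathrm{Enc}(X_n),\qquad N=nB.$$

*Completeness.* Let $T$ witness separability. The program stores the graph, the field, the coefficients, $\lambda$ and $T$ in $O(r^3)$ bits. It also stores, for all $\lambda$ runs, the symbols entering $T$ from outside. These take $4r\lambda f(T)\le(1-x+\eta x)W$ bits.

By Lemma 4.1, Gaussian elimination recovers $X_v$ for every $v\in T$. The program prints those blocks and fills the rest with zeros, in a fixed polynomial time $t$. The overhead fits because $\eta xW\ge\eta r^6$.

*Soundness.* First, at most $2/\eta$ codewords lie within squared distance $(1-\eta)B$ of any point of $\mathbb R^B$. Indeed, suppose that $J$ codewords do, and let $\bar c$ be their average. The average minimizes the mean squared distance, so

$$(1-\eta)B\ge B-\|\bar c\|^2\ge B-B/J-\eta B/2.$$

This gives $J\le2/\eta$.

Now suppose that a program of length at most $(1-2\eta x)W$ prints $h$ with $\|y-h\|^2\le(1-2\eta)N$. Let $T$ be the set of blocks on which the squared distance is at most $(1-\eta)B$. Then $|T|\ge\eta n$, since otherwise the total would exceed $(1-\eta)^2N$.

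For a fixed program, there are at most $(1+2/\eta)^n$ possibilities for $T$ together with $(X_v)_{v\in T}$. By mixing and Lemma 4.1, each possibility is consistent with at most $2^{\eta xW}$ keys. Hence the probability over the key that such a program exists is at most

$$2^{(1-2\eta x)W+1}\,(1+2/\eta)^n\,2^{\eta xW}\,2^{-W}=2^{1-\eta xW}(1+2/\eta)^n\le2^{-r-1}.\qquad∎$$

Thus separable graphs give Yes instances of GapRD, and mixing graphs give No instances, for the parameters

$$s=(1-x+2\eta x)W,\quad d=xN,\quad s'=(1-2\eta x)W,\quad d'=(1-2\eta)N.\tag{3}$$

Below, $x$ is either a multiple of $1/n$ or a dyadic constant, so these are integers for large $r$. We may increase $r$ to any desired polynomial in the size of the original input.

### 4.3 Proofs of the Hardness Statements

**Lemma 4.3.** *For every $\eta$, it is NP-hard to distinguish graphs that are $(x,\eta)$-separable for some $x\in\{1/n,\dots,\lfloor n/2\rfloor/n\}$ from graphs that are $(x,\eta)$-mixing for all $x$.*

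*Proof.* Apply Theorem 3.1 with $C=2/\eta^2$, and scale the capacities so that $a=\eta$. Round them down to integers, which lowers $\mathrm{cap}(R)$ by at most $|R|(n-|R|)$.

In the Yes case, let $S$ be the smaller side of a sparsest cut and put $x=|S|/n$. Then $\mathrm{cap}(S)\le\eta xn^2$, so the complement of $S$ witnesses separability.

In the No case, $\mathrm{cap}(R)\ge|R|(n-|R|)/\eta$ for every $R$. If $|R|\ge\eta n$, this gives $f(R)\ge n|R|+n(n-|R|)=n^2$. Finally, truncate the capacities at $n^2$. ∎

*Proof of Theorem 1.2, Item 1.* Apply Lemmas 4.3 and 4.2, and output the instance (3) for each candidate $x$. Since $x\le1/2$,

$$(\sigma-1)(\alpha-1)=\frac{(1-4\eta)x}{1-x+2\eta x}\cdot\frac{1-x-2\eta}{x}\ge\frac{(1-4\eta)^2}{1+2\eta}.$$

This is at least $\kappa$ for small $\eta$. The left side of (1) is at least $1/(6n)$, and its right side is $O(r^{-3}\log r)$. So all the instances are admissible, and NP-hardness follows.

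Suppose that $\mathrm{Gap}_\kappa\mathrm{RD}$ is easy on average, and take an NP language with a samplable distribution. Apply the reduction to a random input, with $r$ at least the index of the distribution, and select a uniformly random member of the list. This is samplable, after repeating entries to make the list length a fixed power of two. Take an algorithm for this distribution with sufficiently small inverse-polynomial error. By a union bound it is correct on every promised member of the list, except with any desired inverse-polynomial probability. The OR of its answers decides the language.

Conversely, the Yes instances form an NP language that contains no No instance. So the problem is easy on average if NP is. ∎

**Lemma 4.4.** *Under Hypothesis 1.4, for all constants $\eta$ and dyadic $x\in(0,1)$, it is NP-hard to distinguish $(x,\eta)$-separable graphs from $(x,\eta)$-mixing graphs.*

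*Proof.* Put $C=4/(\eta^2x)$ and obtain $\beta$. Choose $m$ with $(1-\beta)^m\le\eta x/2$, and put $\zeta=1/m$.

Given a graph on $V$, form a graph on $V^m$. Two tuples that differ in exactly one coordinate, with values $u$ and $v$ there, are joined with capacity $c_{uv}/|V|^{m-1}$. The capacity $\mathrm{cap}_m(R)$ of a set is then the sum, over the $m$ directions, of the average capacity of its one-dimensional sections.

In the No case, apply the assumed inequality to every section. The Efron–Stein inequality says that the variance of $1_R$ is at most the sum of its average variances along the $m$ directions. Hence

$$\mathrm{cap}_m(R)\ge C\mu(R)(1-\mu(R))-1.$$

In the Yes case, put $b=\mu(S)$ and give each tuple the pattern $(1_S(v_1),\dots,1_S(v_m))$. Each pattern has measure at most $(1-\beta)^m$. So there is a pattern $z$ such that the set $T$ of tuples with pattern lexicographically at most $z$ satisfies

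$$1-x\le\mu(T)\le1-x+\eta x/2.$$

A section of $T$ in direction $j$ is empty or full unless the first $j-1$ pattern bits agree with $z$. That event has probability at most $(1-b)^{j-1}$. Every nontrivial section is $S$ or its complement. Therefore $\mathrm{cap}_m(T)\le\mathrm{cap}(S)/b\le1$.

Let $n=|V|^m$, multiply the capacities by $\eta xn^2/2$, and round down. In the Yes case, $T$ witnesses separability. In the No case, a set $R$ of measure $\mu\ge\eta$ has

$$f(R)/n^2\ge\mu+(2/\eta-1)\mu(1-\mu)-\eta x/2\ge1-\eta x.$$

Truncating the capacities completes the proof. ∎

*Proof of Theorem 1.5, Item 1.* Choose a dyadic $x$ with $1-1/\sigma_0<x<1/\alpha_0$. As $\eta\to0$, the parameters (3) satisfy $\sigma\to1/(1-x)>\sigma_0$ and $\alpha\to1/x>\alpha_0$. Apply Lemmas 4.4 and 4.2 with $\eta$ small enough. ∎

**Hypothesis 1.4 from small-set expansion.** Assume the Small-Set Expansion Hypothesis. By [RST12, Theorem 3.5 of the full version] and the standard bound on the noise sensitivity of Gaussian halfspaces, the following cases are NP-hard to distinguish for all small $\epsilon,\zeta'>0$:

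- some set of volume $1/2$ has capacity at most $\epsilon$;
- every set of volume $\mu$ has capacity at least $\Omega(\sqrt\epsilon)\mu(1-\mu)-\zeta'$.

Divide the capacities by $3\epsilon$. Replace each vertex by a number of copies nearly proportional to its volume, joined by edges of very large capacity. This gives Hypothesis 1.4 with $\beta=1/3$. In particular, Theorem 1.2 also follows from the Small-Set Expansion Hypothesis without Theorem 3.1.

## 5 From GapRD to Inverting One-Way Functions

**Theorem 5.1.** *Suppose that no infinitely-often one-way function exists, and let $c>0$ be a constant. Then distinguishing $\mathrm K(y;d)\le s$ from $\mathrm K(y;d')>s'$ is easy on average on instances with $s,d,s',d'\in[N]$ and*

$$\Delta:=1-\frac s{s'}-\frac d{d'}\ge\frac{c\log N}{\sqrt{s'}}.\tag{4}$$

Throughout this section, $\pi=(N,s,d,s',d')$ and $\delta=\Delta/20$. By (4), $\delta s'\ge\delta^2s'=\Omega(\log^2N)$. Hence $2^{-\delta^2s'}$ is negligible, and every $O(\log N)$ term is at most $\delta s'$ for large $N$.

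### 5.1 Very Noisy Examples

Let $N'$ be the least power of two with $N'\ge N$, and pad all vectors with zeros to length $N'$. Put

$$\tau=1/N',\qquad\nu=\frac{\tau^2}{2N'\ln2}.$$

For large $N$ we have $12\tau\le\delta$. For $h\in[-1,1]^N$, define a distribution on $[N']\times\{\pm1\}$ by

$$P_h(i,b)=\frac{1+\tau bh_i}{2N'}.$$

We also write $P_h$ for its products. A sample from $P_y$ is a uniform example whose label has been almost completely randomized.

**Lemma 5.2.** *Let $D=\|y-h\|^2$, and let $\Lambda=P_y(i,b)/P_h(i,b)$ for $(i,b)\sim P_y$. Then*

$$\mathbb E[\Lambda^{\delta}]\le2^{\delta(1+2\delta)\nu D},\qquad\mathbb E[\Lambda^{-\delta}]\le2^{-\delta(1-2\delta)\nu D}.$$

*Proof.* Fix $i$ and $u\in\{\delta,-\delta\}$, and put $a=\tau y_i$. The conditional expectation of $\Lambda^{-u}$ is $g(\tau h_i)$, where

$$g(z)=\tfrac12\sum_{b=\pm1}(1+ba)^{1-u}(1+bz)^u.$$

We have $g(a)=1$ and $g'(a)=0$. For $|z|\le\tau$, the ratio $g''(z)/(u(u-1))$ lies between $(1-\tau)^5$ and $(1-\tau)^{-5}$, and hence within $6\tau\le\delta/2$ of $1$. Taylor's theorem and averaging over $i$ give

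$$\mathbb E[\Lambda^{-u}]=1+u(u-1)\,\theta\,\frac{\tau^2D}{2N'}\quad\text{for some }\theta\in[1-\delta/2,\,1+\delta/2].$$

Both bounds follow from $1+z\le e^z$. ∎

### 5.2 Proof of Theorem 5.1

Fix a samplable distribution $\{\mathcal D_n\}$ and a polynomial $q$. From $\pi$, compute an integer $m=\mathrm{poly}(N)$ with

$$s'\le m\nu d'\le(1+\delta)s'.\tag{5}$$

Let $\mathcal E_n$ draw an instance from $\mathcal D_n$, draw a sequence $\omega$ of $m$ independent samples from $P_y$, and output $(\pi,\omega)$. If the parameters are inadmissible, it outputs a fixed symbol. Let $\mathsf{Est}$ be given by Theorem 3.2 for $\mathcal E_n$ and $q$.

**The algorithm.** Draw $\omega$ from $P_y$. Compute

$$\widetilde Z=\log\frac{P_y(\omega)}{\mathsf{Est}(1^n,(\pi,\omega))}$$

to within an additive $1$, and answer Yes if and only if the result is at most $(1-10\delta)s'$.

For the analysis, let $M$ be the law of $\omega$ under $\mathcal E_n$ conditioned on $\pi$, and also its marginals on prefixes. Define

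$$Z_j=\log\frac{P_y(\omega_{\le j})}{M(\omega_{\le j})}\qquad(0\le j\le m).$$

There are only polynomially many tuples $\pi$. So, except with negligible probability, the sampled tuple has probability at least $2^{-\delta s'/2}$. The computed value is therefore within $\delta s'$ of $Z_m$, except with probability $1/q(n)+\mathsf{negl}(n)$.

It remains to prove, up to events of negligible probability, that $Z_m\le(1-13\delta)s'$ in the Yes case and $Z_m\ge(1-5\delta)s'$ in the No case. We condition on $\pi$ from now on.

**Completeness.** Let $Q=2^{-s-1}\sum_\Pi P_{h_\Pi}$, where $\Pi$ ranges over programs of length at most $s$ that print a vector $h_\Pi\in[-1,1]^N$. The total mass of $Q$ is at most $1$. Over the random instance and the samples, $\omega$ has law $M$. Markov's inequality therefore gives

$$Q(\omega)\le2^{\delta s'}M(\omega)$$

except with probability $2^{-\delta s'}$.

For a Yes instance, let $h$ be a vector witnessing $\mathrm K(y;d)\le s$. By Lemma 5.2 and Markov's inequality, except with probability $2^{-\delta^2s'}$,

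$$\log\frac{P_y(\omega)}{P_h(\omega)}\le(1+2\delta)m\nu d+\delta s'\le\frac{s'd}{d'}+5\delta s'.$$

The last step uses (5). Since $P_h\le2^{s+1}Q$, the two bounds together give

$$Z_m\le s+1+\frac{s'd}{d'}+6\delta s'\le(1-13\delta)s'.$$

**Soundness.** For a sequence $u$ of samples, let $\hat y(u)$ be the conditional expectation of the input string, given $\pi$ and given that $\omega$ begins with $u$. This rational vector is computable from $(n,\pi,u)$ by enumerating the coins of the sampler.

Since a single-sample probability $P_h(i,b)$ is affine in $h$, the next sample after $u$ has law $P_{\hat y(u)}$ under $M$. Thus

$$Z_{j+1}-Z_j=\log\frac{P_y(\omega_{j+1})}{P_{\hat y(\omega_{\le j})}(\omega_{j+1})}.\tag{6}$$

Put $D_j=\|y-\hat y(\omega_{\le j})\|^2$, $L=\lfloor(1-3\delta)s'\rfloor$ and $E=\lfloor\delta s'\rfloor$.

**Claim 5.3.** *For every No instance $y$ and every $j<m$,*

$$\Pr_{\omega\sim P_y}[Z_j\le L\text{ and }D_j\le d']<2^{-E}.$$

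*Proof.* Say that a sequence $u$ of length $j$ *covers* a string $y$ if $P_y(u)\le2^LM(u)$ and $\|y-\hat y(u)\|^2\le d'$. Let $Y$ be the set of all $y\in\{\pm1\}^N$ whose covering sequences have $P_y$-probability at least $2^{-E}$. We must show that $Y$ contains no No instance.

For $y\in Y$, the covering sequences have $M$-probability at least $2^{-L-E}$. Draw a list of $N2^{L+E}$ independent sequences from $M$. It fails to cover some member of $Y$ with probability at most $2^Ne^{-N}<1$. So some list of this length covers all of $Y$. The lexicographically first such list is computable from $(n,\pi,j)$.

For every $y\in Y$, a vector within squared distance $d'$ of $y$ is now specified by $(n,\pi,j)$ and an index into the list. Hence $\mathrm K(y;d')\le L+E+O(\log N)\le s'$. ◇

Fix a No instance. By (6) and Lemma 5.2, the process

$$2^{-\delta Z_j+\delta(1-2\delta)\nu(D_0+\dots+D_{j-1})}$$

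is a supermartingale under $P_y$ that starts at $1$. By Markov's inequality and (5),

$$\Pr[Z_m\le L\text{ and }D_j>d'\text{ for all }j<m]\le2^{\delta L-\delta(1-2\delta)s'}\le2^{-\delta^2s'}.$$

Together with Claim 5.3, this shows that $Z_j>L$ for some $j\le m$, except with probability $2^{-\delta^2s'}+m2^{-E}$.

Condition on the samples up to the first such $j$. The likelihood ratio $2^{-Z_j}$ is a martingale under $P_y$, so $Z_m\ge Z_j-\delta s'$ except with probability $2^{-\delta s'}$. Hence $Z_m>L-\delta s'\ge(1-5\delta)s'$, as required.

The total error is $1/q(n)+\mathsf{negl}(n)$, and $q$ was arbitrary. ∎

### 5.3 The Equivalence with One-Way Functions

*Proof of Item 2 of Theorems 1.2 and 1.5.* If $(\sigma-1)(\alpha-1)\ge\kappa>1$, then

$$\Delta=\frac{(\sigma-1)(\alpha-1)-1}{\sigma\alpha}\ge\Big(1-\frac1\kappa\Big)\Big(1-\frac1\sigma\Big)\Big(1-\frac1\alpha\Big).$$

So (1) implies (4). If no infinitely-often one-way function exists, Theorem 5.1 shows that the problem is easy on average. This covers Theorem 1.5 too, with $\kappa=(\sigma_0-1)(\alpha_0-1)$.

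The converse is the standard pseudorandomness argument. Let $N=n^2$, and let $y$ be either uniform or an output of the generator of Theorem 3.3, with equal probability. Set

$$s=\lceil N^{2/3}\rceil,\quad d=1,\quad s'=\lceil N^{3/4}\rceil,\quad d'=\lfloor N/2\rfloor,$$

and let $t$ be a large enough polynomial. These parameters are admissible for either problem when $n$ is large.

Every output of the generator is a Yes instance. For a fixed $h$, the inequality $\|y-h\|^2\le N/2$ implies $\langle y,h\rangle\ge N/4$. For uniform $y$ this has probability at most $e^{-N/32}$, by Hoeffding's inequality. A union bound over programs shows that a uniform string is a No instance with overwhelming probability. An average-case algorithm would therefore break the generator for all large $n$. ∎

## 6 The Zero-One Loss

Two simple conversions relate the losses.

**Lemma 6.1.** *Let $0<\gamma\le1$. Each of the following conversions adds $O(\log N)$ bits to a program.*

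1. *From $g\in\{\pm1\}^N$ with $\langle y,g\rangle\ge\gamma N$, one obtains $h$ with $\|y-h\|^2\le(1-\gamma^2)N$.*
2. *From $h$ with $\|y-h\|^2\le(1-2\gamma)N$, one obtains $g\in\{\pm1\}^N$ with $\langle y,g\rangle\ge\gamma N$.*

*Proof.* For Item 1, take $h=(\langle y,g\rangle/N)\,g$.

For Item 2, expanding the square gives $\langle y,h\rangle\ge\gamma N$. For uniform $u\in[-1,1]$ we have $\mathbb E[\mathrm{sign}(h_i-u)]=h_i$, so some threshold $u$ gives the required $g$. It is specified by the number of coordinates above it. ∎

*Proof of Theorem 1.7.*

**The right column.** By Lemma 6.1, a Yes instance has $\mathrm K(y;(1-\rho^2)N)\le s+O(\log N)$. A No instance has $\mathrm K(y;(1-2\gamma)N)>\sigma s-O(\log N)$. After rounding these parameters to integers, the margin in (4) is

$$\Delta\ge\rho^2-\frac1\sigma-\frac{2\gamma}{1-2\gamma}(1-\rho^2)-O\Big(\frac{\log N}s\Big).$$

In both rows, $\rho^2-1/\sigma=\Omega(\varepsilon)$. This is immediate in the second row. In the first, it follows from $\rho\ge1/2$ and $1-\rho^{\xi-2}\ge2\varepsilon\min\{1,\xi-2\}$.

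Also $1-\rho^2\le4\varepsilon$ and $(\log N)/s=o(\varepsilon)$. For small $\gamma$ we get $\Delta=\Omega(\varepsilon)=\Omega((\log N)/\sqrt s)$, so Theorem 5.1 applies.

For the converse, use the strings of Section 5.3 with $s=\lceil N^{2/3}\rceil$, taking $\varepsilon=1/4$ in the first row. A uniform string has correlation at least $\gamma$ with a fixed $g$ with probability at most $e^{-\gamma^2N/2}$, and the same union bound applies.

**Hardness in the first row.** Apply Lemmas 4.3 and 4.2 with $\eta\le\min\{\gamma^2/2,(1-\xi)/12\}$. For each candidate $x$, set $\varepsilon=x/2$ and $s=(1-x+3\eta x)W$, and enlarge $t$ as needed.

In the separable case, fill the zero blocks with $+1$. Every block of $y$ sums to zero, so the correlation is at least $1-x=\rho$.

In the mixing case, Lemmas 4.2 and 6.1 exclude correlation $\gamma$ for all programs of length at most $(1-3\eta x)W$. For $x\le1/2$,

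$$(1-x)^\xi\ge(1-x)\big(1+(1-\xi)x\big)\ge1-x+6\eta x.$$

Hence $\rho^{-\xi}s\le(1-3\eta x)W$, and we obtain a No instance.

**Hardness in the second row.** We may assume $\sigma>1$. Choose a dyadic $p$ with $\sin^2(\pi\rho/2)<p<1/\sigma$, and put $x=1-p$.

Reveal each of $k$ independent uniform signs independently with probability $p$, where $k$ is odd. The sign of the revealed sum is an optimal predictor of their majority, so its correlation with the majority is nondecreasing in $p$. By the central limit theorem and Sheppard's formula, this correlation tends to $(2/\pi)\arcsin\sqrt p>\rho$ as $k\to\infty$. Fix an odd $k$ for which it is at least $\rho$.

Apply Lemmas 4.4 and 4.2 with $\eta\le\gamma^24^{-k}/2$, also small enough that $\sigma(p+3\eta x)\le1-3\eta x$. Output $s=(p+3\eta x)W$, a suitable polynomial time bound, and the string of length $N^k$ given by

$$y'_{i_1,\dots,i_k}=\mathrm{Maj}(y_{i_1},\dots,y_{i_k}).$$

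In the separable case, let $h$ be the vector from Lemma 4.2. For uniform $i$, the sign $y_i$ is uniform and independent of whether $h_i$ reveals it, because every block sums to zero. It is revealed with probability at least $p$. So $\mathrm{sign}(h_{i_1}+\dots+h_{i_k})$ has correlation at least $\rho$ with $y'$.

In the mixing case, suppose that a program of length at most $\sigma s$ prints $g$ with correlation at least $\gamma$ with $y'$. The Fourier expansion of majority has no constant term, and the absolute values of its coefficients sum to at most $2^k$. So for some nonempty $J\subseteq[k]$, the string $g$ has absolute correlation at least $\gamma2^{-k}$ with $\prod_{j\in J}y_{i_j}$.

Pick $j\in J$, and fix all the other indices and a sign in the best way. This costs $O(\log N)$ bits and gives a string with correlation at least $\gamma2^{-k}$ with $y$. Lemma 6.1 then yields

$$\mathrm K(y;(1-2\eta)N)\le\sigma s+O(\log N)\le(1-2\eta x)W,$$

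contradicting Lemma 4.2.

In both rows, the size requirements of Definition 1.6 follow from $r^6\le W\le N\le\mathrm{poly}(r)$. ∎

## 7 Open Problems

- Can Hypothesis 1.4 be removed from Theorems 1.5 and 1.7? It would suffice that, for each fixed $C$, the sparse cut in the reduction of [OAI26] has a constant fraction of the vertices on each side. We have not verified this.
- What is the exact threshold for the zero-one loss? Is it $\rho^{-2}$?
- Does $\kappa=1$ also mark the boundary of Heuristica? That is, for every $\kappa>1$, does errorless average-case easiness of NP give a worst-case algorithm for $\mathrm{Gap}_\kappa\mathrm{RD}$?
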